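\documentclass[aps,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Universality of quantum Wiener architectures at the optimal photon flux}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum Wiener (qWiener) architecture is a quantum linear network whose outputs are continuously measured and passed to a static polynomial readout. Benavoli and Binder showed that the mean response of such architectures is universal for fading-memory filters when active components are allowed. We prove universality for the noisy record of a single run, using completely passive networks that do not depend on the target, and we determine its cost. For bounded slew-limited inputs and Lipschitz filters, accuracy $\eps$ takes $\Theta(1/\eps)$ oscillators. It takes a photon flux of order $\eps^{-5}\log(1/\eps)$ for concatenated oscillators, $\eps^{-4}\log(1/\eps)$ for general passive networks, and $\eps^{-3}\log(1/\eps)$ for active networks. These orders have matching lower bounds, as does the whole trade-off between flux and gain. For active networks we find the exact leading constant, and we show that no quantum device receiving the same light can improve it by more than a factor of two. Finally, we realise any stable impulse response exactly with half the modes used by Benavoli and Binder and no additional field, which is optimal.
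\end{abstract}

\maketitle

\section{Introduction}
In reservoir computing (RC) \cite{jaeger,maass}, a fixed dynamical system stores the recent past of a signal and a trained readout turns its state into the desired output. The basic guarantee for this scheme is universality. Boyd and Chua \cite{boyd} proved it for the Wiener architecture, a bank of linear time-invariant systems followed by a static polynomial. On bounded slew-limited inputs, this architecture approximates every filter with fading memory.

Quantum reservoir computing \cite{fujii} uses a quantum system as the reservoir. Networks of harmonic oscillators in Gaussian states were proposed for this purpose in \cite{nokkala}. Benavoli and Binder \cite{BB} then formulated the \emph{quantum Wiener} (qWiener) architecture. The signal is the amplitude of a light beam, the linear layer is a quantum linear network, and the outputs are monitored by homodyne detection. Their main result \cite[Theorem 3]{BB} states that every stable impulse response of order $\nu$ is the mean response of a stable, physically realisable network with $\nu$ modes and two fields. Universality then follows from \cite{boyd}.

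This result leaves three questions open.
\begin{itemize}
\item It concerns the mean of the photocurrent. The readout receives a record corrupted by vacuum noise and back-action, and \cite{BB} gives no bound on the resulting error. How much light, and how many oscillators, does a given accuracy require?
\item The network in the proof is active, whereas the main numerical experiments of \cite{BB} use concatenated passive oscillators. Are active components needed, and what do they gain?
\item The authors ask whether the architecture has an advantage over its classical counterpart, and suggest further quantum layers before the measurement. How large can such an advantage be?
\end{itemize}
We address these questions with the following results.
\begin{itemize}
\item The randomly drawn passive oscillators of \cite{BB} are almost surely universal, with the noise included (Theorem \ref{th:random}).
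\item Our main result, Theorem \ref{th:main}, determines up to constants the number of modes and the photon flux needed for universality at accuracy $\eps$. It covers concatenated oscillators, passive networks, and networks with any prescribed gain (see Table \ref{tab:1}). In each class, one network attains both optima for all targets at once. The lower bounds hold for one explicit target, even if the network is designed for it.
\item With unrestricted gain we find the exact leading constant of the flux. Arbitrary quantum processing of the beam can at most halve it (Theorem \ref{th:exact}).
\item We reduce the $\nu$ modes in \cite[Theorem 3]{BB} to $\lceil\nu/2\rceil$ while keeping two fields, and we show that neither number can be lowered (Theorem \ref{th:min}).
\end{itemize}

\begin{table}[h]
\begin{tabular}{|l|c|}
\hline
Device & Photon flux for accuracy $\eps$\\
\hline
Concatenated passive oscillators & $\Theta(\eps^{-5}\log(1/\eps))$\\
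Completely passive network & $\Theta(\eps^{-4}\log(1/\eps))$\\
Network with gain at most $g$ & $\Theta\big((\eps^{-3}+g^{-4}\eps^{-4})\log(1/\eps)\big)$\\
Any qWiener architecture & $(\tfrac34+o(1))\,R\,\eps^{-3}\log(1/\eps)$\\
Any quantum device & at least $(\tfrac38-o(1))\,R\,\eps^{-3}\log(1/\eps)$\\
\hline
\end{tabular}
\caption{Worst-case cost of a $1$-Lipschitz filter, for inputs with $|u|\le1$ and slew rate at most $R$.}
\label{tab:1}
\end{table}

\section{Background and Preliminaries}
This section fixes the model and gives two lemmas used throughout. Appendix \ref{app:facts} states the standard results we rely on, and Appendix \ref{app:proofs} contains all proofs.

\subsection{Fading-memory filters}
Fix $\beta\in(0,1]$ and $R>0$. The inputs form the set $\mathcal U$ of functions $u:\RR\to[-1,1]$ with $|u(t)-u(t')|\le R|t-t'|^\beta$. The case $\beta=1$ is the input class of \cite{boyd}. The history of $u$ at time $t$ is $u_t(\tau)=u(t-\tau)$, $\tau\ge0$. The set $\cK$ of all histories is convex, and it is compact in the norm
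\[
\|v\|_*=\sup_{\tau\ge0}e^{-\tau}|v(\tau)|.
\]

\begin{definition}
A fading-memory filter maps $u$ to the signal $t\mapsto F(u_t)$, where $F:\cK\to\RR$ is continuous for $\|\cdot\|_*$. A modulus of $F$ is a continuous, concave, nondecreasing function $\varpi$ on $[0,\infty)$ with $\varpi(0)=0$ and $|F(v)-F(v')|\le\varpi(\|v-v'\|_*)$. The filter is $1$-Lipschitz if $\varpi(x)=x$ is a modulus.
\end{definition}

Every fading-memory filter has a modulus. Any other positive weight decreasing to zero induces the same topology on $\cK$, and hence the same fading-memory filters. For an accuracy $\eps>0$ we put
\begin{equation}
m=m(\eps)=(R/\eps)^{1/\beta},
\end{equation}
so that $1/m$ is the shortest time in which an input can change by $\eps$. We write $\langle f,v\rangle=\int_0^\infty f(\tau)v(\tau)d\tau$ and $\widehat f(\omega)=\int f(\tau)e^{-\iota\omega\tau}d\tau$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\beta$ and $R$.

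\subsection{Quantum systems}
\subsubsection{Linear quantum dynamical systems}
As in \cite{BB,nurdin}, a quantum state-space model (QSS) with $n$ modes and $s$ fields is given in quadrature form by
\begin{equation}
\label{eq:qss}
d\check{\bm z}=A\check{\bm z}\,dt+L(\bm u\,dt+d\check{\bm w}),\qquad
d\check{\bm y}=C\check{\bm z}\,dt+D(\bm u\,dt+d\check{\bm w}).
\end{equation}
Each vector lists its position quadratures first. The matrices are real, $D$ is orthogonal, and the physical realisability conditions are
\begin{equation}
\label{eq:pr}
AJ_n+J_nA^\top+LJ_sL^\top=0,\qquad L=J_nC^\top J_sD,\qquad DJ_sD^\top=J_s,
\qquad J_n=\begin{pmatrix}0&I_n\\-I_n&0\end{pmatrix}.
\end{equation}
The QSS is \emph{stable} if $A$ is Hurwitz. It is \emph{completely passive} if its Hamiltonian and couplings conserve photon number, that is, if $AJ_n=J_nA$ and $CJ_n=J_sC$. Concatenations and series connections of QSSs are QSSs \cite{gough}, and both operations preserve stability and passivity.

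The impulse response is $\mathbf h(\tau)=Ce^{A\tau}L+D\delta(\tau)$ for $\tau\ge0$, and zero for $\tau<0$. The transfer matrix is $G(\lambda)=C(\lambda I-A)^{-1}L+D$. We call $\sup_\omega\|G(\iota\omega)\|$ the \emph{gain} of a stable QSS.

We scale quadratures as $\check q=\check a+\check a^*$, so that the vacuum noise $\check{\bm w}$ has unit intensity. The first field is a coherent beam with amplitude $\sqrt\Phi\,u(t)$ and the other fields are in the vacuum:
\begin{equation}
\bm u(t)=2\sqrt\Phi\,u(t)\,\mathbf e_1 .
\end{equation}
Thus $\Phi$ is the peak photon flux of the signal. Driving several fields with multiples of $u$, with total peak flux $\Phi$, is the same model after a change of the scattering matrix.

\subsubsection{Measured features}
The position quadratures of the outputs are measured by homodyne detection. Other local-oscillator phases can be absorbed into the network. A photocurrent contains white noise and has no value at a single instant, so the readout receives its integral over the last sampling interval:
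\begin{equation}
y_j(t)=\frac1{\sqrt\Delta}\int_{t-\Delta}^t d\check y_j,\qquad j=1,\dots,s.
\end{equation}
An \emph{architecture} is a stable QSS in its stationary regime, together with a freely chosen $\Delta>0$. Its output is $o(t)=P(\mathbf y(t))$ for a polynomial $P$. Only one run is used, and the readout has no memory.

Let $h_j$ be the $(j,1)$ entry of $\mathbf h$. Put $\varphi=\Delta^{-1/2}1_{[0,\Delta]}$, $k_j=\varphi*h_j$ and $\mathbf k=(k_1,\dots,k_s)^\top$. For $v\in\cK$ let $\bar v(\tau)=\Delta^{-1}\int_0^\Delta v(\tau+x)dx$. Then, with $\langle\delta,\bar v\rangle=\bar v(0)$,
\begin{equation}
\label{eq:bar}
\bar v\in\cK,\qquad\|\bar v-v\|_\infty\le R\Delta^\beta,\qquad
\langle k_j,v\rangle=\sqrt\Delta\,\langle h_j,\bar v\rangle .
\end{equation}

\begin{lemma}
\label{lem:law}
Consider an architecture with gain at most $g$. The features have the same law as in the classical system obtained from \eqref{eq:qss} by replacing $\check{\bm w}$ with a standard Wiener process in $\RR^{2s}$. In particular
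\[
\mathbf y(t)\sim\mathcal N\big(2\sqrt\Phi\,\langle\mathbf k,u_t\rangle,\Sigma\big),
\]
where $\Sigma$ does not depend on $u$, $t$ or $\Phi$. For all $\mathbf a\in\RR^s$,
\begin{equation}
\label{eq:sumrule}
\mathbf a^\top\Sigma\mathbf a\ge\|\mathbf a^\top\mathbf k\|_2^2,\qquad
\Sigma\succeq g^{-2}I,\qquad
\sum_{j=1}^s\|k_j\|_2^2\le g^2 .
\end{equation}
If the QSS is completely passive, then $G(\iota\omega)$ is unitary, the gain is $1$, and $\Sigma=I$.
\end{lemma}

\begin{remark}
The covariance $\Sigma$ contains the contributions of all $2s$ input quadratures, so it accounts for back-action as well as shot noise. The last bound in \eqref{eq:sumrule} does not depend on $n$ or $s$. Adding oscillators and detectors therefore redistributes a bounded amount of signal over more features.
\end{remark}

\begin{definition}
The error of an architecture at flux $\Phi$ for the filter $F$ is
\[
\mathcal E(F)=\inf_{P\ \mathrm{polynomial}}\ \sup_{u\in\mathcal U,\ t\in\RR}\Big(\E\,|P(\mathbf y(t))-F(u_t)|^2\Big)^{1/2}.
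\]
The architecture is $\eps$-universal at flux $\Phi$ if $\mathcal E(F)\le\varpi(\eps)$ for every fading-memory filter $F$ and every modulus $\varpi$ of $F$.
\end{definition}

\begin{lemma}
\label{lem:readout}
Suppose that a linear map $\mathbf y\mapsto\hat v$, with values in the functions of finite norm $\|\cdot\|_*$, satisfies $\E\|\hat v-u_t\|_*^2\le\eps^2$ for all $u\in\mathcal U$ and all $t$. Then the architecture is $\eps$-universal.
\end{lemma}

\section{Main results}
We start with the simplest networks and show that they are universal. We then determine the resources required by each class of networks, and compare the best class with general quantum devices. We end with the exact realisation problem.

\subsection{Concatenated harmonic oscillators}
In a \emph{concatenated} network, beam splitters and phase shifters distribute the signal over $s$ fields, with complex amplitudes $S_j$ such that $\sum_j|S_j|^2=1$. Field $j$ is reflected by one passive oscillator with decay rate $\gamma_j>0$ and frequency $\omega_j$, or goes straight to its detector, which we record as $\gamma_j=0$. The network is completely passive and
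\begin{equation}
\label{eq:conc}
h_j(\tau)=\Re\Big[S_j\big(\delta(\tau)-2\gamma_je^{-(\gamma_j+\iota\omega_j)\tau}\big)\Big].
\end{equation}
In \cite{BB}, the rate $\gamma_j$ is uniform on an interval, $\omega_j$ is Cauchy distributed given $\gamma_j$, and the phase of $S_j$ has a von Mises law. The photocurrents are summed in groups of $n_c$ before the readout. The next theorem includes this model.

\begin{theorem}
\label{th:random}
Fix $n_c\ge1$. Let $(\gamma_j,\omega_j,\vartheta_j)_{j\ge1}$ be independent and identically distributed with $\gamma_j>0$. Assume that the support of their law contains $\{\gamma_0\}\times\RR\times\{0\}$ for some $\gamma_0>0$. Then the following holds with probability one.

For every fading-memory filter $F$ and every $\eps>0$, there are $d$ and $\Delta$ such that the concatenation of the first $dn_c$ oscillators, with $S_j=e^{\iota\vartheta_j}/\sqrt{dn_c}$, has $\mathcal E(F)\le\eps$ for all large $\Phi$. The readout can be a polynomial in the $d$ group sums.
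\end{theorem}

\subsection{Universality with optimal resources}
Our construction has two steps. The first finds a small family of damped oscillations from which a history can be recovered in the presence of noise.

\begin{lemma}
\label{lem:frame}
Let $K\ge1$ be an integer and $\ell=2^{-K}$. There is a vector $\mathbf f$ of $d\le7/\ell$ functions $f_i(\tau)=2\varrho_ie^{-\tau}\cos(\omega_i\tau)$, $\tau\ge0$, with $0<\varrho_i\le1$, that has the following properties.
\begin{enumerate}
\item[(a)] $|\widehat{\mathbf f}(\omega)|^2\le21$ for all $\omega$, and $\|\mathbf a^\top\mathbf f\|_2^2\le18|\mathbf a|^2$ for all $\mathbf a\in\RR^d$.
\item[(b)] There is a linear map $\mathbf x\mapsto\hat v$ such that
\[
\big(\E\|\hat v-\tilde v\|_*^2\big)^{1/2}\lesssim\ell^\beta+\sigma\sqrt{K/\ell}
\]
whenever $\mathbf x=\langle\mathbf f,\tilde v\rangle+\bm\zeta$, where $\tilde v\in3\cK$ and $\bm\zeta$ is centred Gaussian with covariance at most $\sigma^2I$.
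\end{enumerate}
\end{lemma}

The second step realises a given family of impulse responses by a quantum network of prescribed gain and controlled noise.

\begin{lemma}
\label{lem:synth}
Let $\mathbf f$ be a stable, strictly proper, real impulse response of order $\nu$, with one input and $d$ outputs. Let $g\ge1$ and $\Delta>0$, and let $\kappa>0$ satisfy $\kappa\sup_\omega|\widehat{\mathbf f}(\omega)|<1$. There is an architecture with sampling interval $\Delta$, gain at most $g$, $s=\nu+d+1$ fields and $\nu+s$ modes, completely passive if $g=1$, with the following property. For the history $v\in\cK$, a fixed multiple of $d$ of its features equals $\langle\mathbf f,\tilde v\rangle+\bm\zeta$, where $\bm\zeta$ is centred Gaussian and
\begin{equation}
\label{eq:synth}
\tilde v\in3\cK,\qquad\|\tilde v-v\|_\infty\le3R\Delta^\beta,\qquad
\operatorname{Var}(\mathbf a^\top\bm\zeta)\le\frac1{4\Phi}\left(\|\mathbf a^\top\mathbf f\|_2^2+\frac{3|\mathbf a|^2}{\kappa^2g^4\Delta}\right)
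\end{equation}
for all $\mathbf a\in\RR^d$.
\end{lemma}

The lower bounds use a single $1$-Lipschitz filter, a peak detector applied to the signal plus its echo:
\begin{equation}
F_0(v)=\frac{e^{-3}}2\max_{1\le\tau\le2}|v(\tau)+v(\tau+1)| .
\end{equation}

\begin{theorem}
\label{th:main}
There are $c,c',\eps_0>0$, depending only on $\beta$ and $R$, such that the following holds for all $\eps\in(0,\eps_0)$ and $g\ge1$. Consider one of the three classes of architectures below, with the corresponding value
\[
\Psi=\frac{\log m}{\eps^2}\times
\begin{cases}
m^3&\text{for concatenated networks},\\
m^2&\text{for completely passive networks},\\
m+m^2/g^4&\text{for networks with gain at most }g.
\end{cases}
\]
\begin{enumerate}
\item[(i)] The class contains an architecture with at most $c'm$ modes and at most $c'm$ fields that is $\eps$-universal at every flux $\Phi\ge c'\Psi$.
\item[(ii)] If an architecture in the class has $\mathcal E(F_0)\le\eps$ at flux $\Phi$, then it has at least $cm$ modes, and $\Phi\ge c\Psi$. This remains true if arbitrary measurable readouts are allowed.
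\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) applies to every fading-memory filter, and its error $\varpi(\eps)$ tends to zero with $\eps$. Hence universality needs neither active components nor averaging over runs. The choice of components does change the cost. Coupling the passive oscillators saves a factor of order $m$ in flux, and gain saves another. Any bounded gain leaves the passive order unchanged, while a gain of order $m^{1/4}$ is necessary and sufficient for the best order.
\end{remark}

\subsection{Comparison with arbitrary quantum devices}
Let $\Phi_{\rm W}(\eps)$ be the infimum of the fluxes at which, for each $1$-Lipschitz $F$, some architecture has $\mathcal E(F)\le\eps$. Define $\Phi_{\rm Q}(\eps)$ in the same way, but let $o(t)$ be the outcome of an arbitrary real-valued quantum measurement on the input beam up to time $t$. This covers nonlinear and deep quantum layers, photon counting, feedback, ancillas and unlimited memory.

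\begin{theorem}
\label{th:exact}
Let
\[
\Phi_*(\eps)=\frac{(\beta+1)(2\beta+1)}{8\beta^2}\;\frac{m\log m}{\eps^2}.
\]
As $\eps\to0$,
\[
\Phi_{\rm W}(\eps)=(1+o(1))\,\Phi_*(\eps),\qquad
\big(\tfrac12-o(1)\big)\,\Phi_*(\eps)\le\Phi_{\rm Q}(\eps)\le\Phi_{\rm W}(\eps).
\]
Moreover, there are architectures that are $\eps$-universal at flux $(1+o(1))\Phi_*(\eps)$.
\end{theorem}

\begin{remark}
The estimator in the proof can also be applied directly to the photocurrent of the unprocessed beam. A classical Wiener architecture placed after a single homodyne detector therefore attains $(1+o(1))\Phi_*$ too. In worst-case flux, with this input encoding, a quantum linear layer has no leading-order advantage over that receiver. Deeper quantum layers have an advantage of at most a factor of two.
\end{remark}

\subsection{Exact realisation with the fewest modes and fields}
The network in \cite[Theorem 3]{BB} stores the classical state in its position quadratures only. The momentum quadratures can be used as well, without adding a field.

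\begin{theorem}
\label{th:min}
Let $H\ne0$ be a real, stable, strictly proper, scalar rational transfer function of McMillan degree $\nu$. There is a stable QSS with $\lceil\nu/2\rceil$ modes and two fields whose transfer function from the first input position quadrature to the second output position quadrature is $H$.

No QSS with fewer modes has $H$ as an entry of its transfer matrix. For $H(\lambda)=(\lambda+2)/(\lambda+1)^3$, no stable QSS with one field has such an entry, even up to an additive constant.
\end{theorem}

\section{Connection to previous work}
The closest work is \cite{BB}, whose model we keep. Theorems \ref{th:random} and \ref{th:main} remove its active components and replace a statement about means by sharp bounds for the measured record. Theorem \ref{th:min} sharpens its realisation theorem. In the proof of Theorem \ref{th:min} we reuse one device from \cite{BB}: a second field, coupled through a single quadrature, reads the state without changing $A$.

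Two later papers give quantitative universality theorems for optical reservoirs in discrete time. Ehlers \emph{et al.}\ \cite{ehlers} treat a passive atom--mirror system in its linear limit. They give approximation rates for targets with a convergent Volterra series, and bound the number of repeated runs needed to estimate the moments in the readout. They leave open whether their resources can be reduced to the information-theoretic minimum. Soh \cite{soh} encodes the data in the phase of a pump and obtains a cost of $O(\eps^{-3})$ shots for each fixed Fourier character of the input. These resource estimates are upper bounds for particular devices, with constants that depend on the target. Their models differ from ours, so the exponents cannot be compared directly. Our bounds concern one run in continuous time, hold uniformly over the Lipschitz filters, and are matched by lower bounds for whole classes of devices. To our knowledge, no such matching bounds were available for monitored quantum linear networks. Sampling noise in a given physical reservoir is analysed in \cite{hu}.

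Quantum realisations of classical linear systems were studied in \cite{james,wang,vuglar}. In \cite{james,vuglar}, a system of even order $\nu$ is realised with $\nu/2$ modes by adding vacuum fields. The number of added fields can grow with $\nu$, and \cite{vuglar} gives a Riccati condition under which the additional ones can be omitted. Theorem \ref{th:min} prescribes one quadrature only, and attains both minima with no condition beyond stability.

Several of our tools are known.
\begin{itemize}
\item The passive core in Lemma \ref{lem:synth} is the bounded real embedding of Maalouf and Petersen \cite{maalouf}. Squeezing unused ports and noiseless amplification of one quadrature go back to \cite{shapiro,caves1,caves2}.
\item The last inequality in \eqref{eq:sumrule} is analogous to the Fisher memory sum rule of Ganguli, Huh and Sompolinsky \cite{ganguli} for classical normal networks. They also showed that amplification can overcome that rule.
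\item Lemma \ref{lem:frame} uses dyadic decomposition and sampling, in the spirit of \cite{frazier}.
\item The value $\Phi_*$ and the kernel attaining it come from the exact sup-norm risk in Gaussian noise, due to Korostelev \cite{korostelev} and Donoho \cite{donoho}. Theorem \ref{th:exact} adds that a finite quantum network with a static readout attains this value, that scalar targets already require it, and that general measurements can at most halve it.
\item The lower bounds adapt the index function from communication complexity \cite{kremer} and the difficulty of measuring the parity of non-orthogonal states \cite{bennett}.
\end{itemize}

\section{Conclusions}
Completely passive qWiener architectures are universal in a single noisy run. The number of oscillators required has the same order for all the classes considered, but the photon flux separates concatenated, passive and active networks by powers of the accuracy. With enough gain, the architecture is asymptotically within a factor of two of every quantum device that receives the same beam.

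These statements assume ideal detectors and count only signal photons, not those of pumps or local oscillators. They concern approximation, so we have not bounded the degree of the readout or the data needed to train it. The separations in Theorem \ref{th:main} rely on the readout being static, as the Wiener architecture requires.

Future work -- The ratio $\Phi_{\rm W}/\Phi_{\rm Q}$ lies asymptotically between $1$ and $2$, and we do not know its value. It would also be useful to find the rate achieved by the random networks of Theorem \ref{th:random}, and to include internal loss in the trade-off between flux and gain.

\appendix

\section{Standard results}
\label{app:facts}

\textit{Gaussian maxima.} If $Z_1,\dots,Z_M$ are centred Gaussian variables with variances at most $\sigma^2$, then
\begin{equation}
\label{eq:max}
\E\max_iZ_i^2\le2\sigma^2(1+\log2M).
\end{equation}
This follows by integrating the bound $\Pr(\max_iZ_i^2>x)\le\min(1,2Me^{-x/2\sigma^2})$.

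\textit{Fano's inequality} \cite{cover}. Let $i_*$ be uniform on $\{1,\dots,M\}$, and let $\mathbf y\sim\mathcal N(\bm\mu_{i_*},\Sigma)$ given $i_*$. If $i_*$ can be guessed from $\mathbf y$ with probability $p$, then
\begin{equation}
\label{eq:fano}
p\log M-\log2\le I(i_*;\mathbf y)\le\frac1{2M}\sum_{i=1}^M\bm\mu_i^\top\Sigma^{-1}\bm\mu_i .
\end{equation}
The right-hand side is the average relative entropy to $\mathcal N(0,\Sigma)$.

\textit{Strict bounded real lemma} \cite{paj}. If $A_0$ is Hurwitz and $\sup_\omega\|C_0(\iota\omega I-A_0)^{-1}B_0\|<1$, there is $X\succ0$ with $A_0^\top X+XA_0+XB_0B_0^\top X+C_0^\top C_0\prec0$.

\textit{McShane extension} \cite{mcshane}. If a function $F$ on a subset of a normed space has modulus $\varpi$, then $x\mapsto\inf_v[F(v)+\varpi(\|x-v\|)]$ extends it to the whole space with the same modulus.

\section{Proofs}
\label{app:proofs}

\paragraph{Proof of Lemma \ref{lem:law}}
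By \eqref{eq:pr},
\[
LJ_sL^\top=(\lambda I-A)J_n+J_n(-\lambda I-A)^\top,\qquad
LJ_sD^\top=-J_nC^\top,\qquad DJ_sL^\top=-CJ_n.
\]
When these are inserted into $G(\lambda)J_sG(-\lambda)^\top$, all terms containing a resolvent cancel. Hence
\begin{equation}
\label{eq:sympl}
G(\lambda)J_sG(-\lambda)^\top=J_s .
\end{equation}
On the imaginary axis this gives $G^{-1}=-J_sG^\dagger J_s$, so all singular values of $G(\iota\omega)$ lie in $[1/g,g]$. The matrix $D$ commutes with $J_s$, being orthogonal and symplectic. In the passive case $G$ therefore commutes with $J_s$, and $G^{-1}=G^\dagger$.

For $\mathbf a\in\RR^s$, let $\mathbf r=\varphi*\big((\mathbf a^\top,0)\mathbf h\big)$. This is a square-integrable row vector whose first entry is $\mathbf a^\top\mathbf k$. The stationary solution of \eqref{eq:qss} gives
\[
\mathbf a^\top\mathbf y(t)=2\sqrt\Phi\,\langle\mathbf a^\top\mathbf k,u_t\rangle+\int_{-\infty}^t\mathbf r(t-t')\,d\check{\bm w}(t').
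\]
The last term is $\|\mathbf r\|_2$ times a quadrature of a single field mode in the vacuum. Its law is thus $\mathcal N(0,\|\mathbf r\|_2^2)$, as in the classical system. The $y_j(t)$ commute, so these one-dimensional laws determine their joint law. By Plancherel's theorem,
\[
\mathbf a^\top\Sigma\mathbf a=\|\mathbf r\|_2^2=\frac1{2\pi}\int|\widehat\varphi|^2\,|(\mathbf a^\top,0)G(\iota\omega)|^2d\omega,\qquad
\sum_j\|k_j\|_2^2\le\frac1{2\pi}\int|\widehat\varphi|^2\,|G(\iota\omega)\mathbf e_1|^2d\omega .
\]
Since $\|\varphi\|_2=1$, the remaining claims follow. \hfill\qed

\paragraph{Proof of Lemma \ref{lem:readout}}
Let $\tilde F$ be the McShane extension of $F$ and put $f(\mathbf y)=\tilde F(\hat v)$. This function is continuous, grows at most linearly, and satisfies $|f(\mathbf y)-F(u_t)|\le\varpi(\|\hat v-u_t\|_*)$. By concavity there are $a,b\ge0$ with $\varpi(x)\le a+bx$ for all $x\ge0$ and $\varpi(\eps)=a+b\eps$. By Minkowski's inequality, the root-mean-square error of $f$ is at most $\varpi(\eps)$.

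The means of $\mathbf y(t)$ are bounded because $k_j\in L^1$, and $\Sigma\succ0$. The densities of $\mathbf y(t)$ are therefore all bounded by one multiple of the density of $\mathcal N(0,2\Sigma)$. Polynomials are dense in $L^2(\mathcal N(0,2\Sigma))$, so they approximate $f$ in mean square, uniformly in $u$ and $t$. \hfill\qed

\paragraph{Proof of Theorem \ref{th:random}}
For a list $\Theta$ of $n_c$ parameter triples, put
\[
\Lambda_\Theta(v)=\sum_{(\gamma,\omega,\vartheta)\in\Theta}\Re\Big[e^{\iota\vartheta}\Big(v(0)-2\gamma\int_0^\infty e^{-(\gamma+\iota\omega)\tau}v(\tau)d\tau\Big)\Big].
\]
By dominated convergence, this is continuous in $v\in\cK$ and continuous in $\Theta$. Let $\Theta_1,\Theta_2,\dots$ be the lists of the successive groups. Almost surely their closure contains the support of their law. It then contains, for every $\omega$, the list whose triples all equal $(\gamma_0,\omega,0)$. We work on this event.

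Suppose that $v\in\cK-\cK$ and $\Lambda_{\Theta_i}(v)=0$ for all $i$. By continuity,
\[
v(0)=2\gamma_0\int_0^\infty e^{-\gamma_0\tau}\cos(\omega\tau)v(\tau)d\tau\qquad\text{for all }\omega .
\]
Letting $\omega\to\infty$ gives $v(0)=0$, and uniqueness of the cosine transform gives $v=0$. So the $\Lambda_{\Theta_i}$ separate the points of $\cK$. By the Stone--Weierstrass theorem, there are $d$ and a polynomial $P$ with $|F-P(\Lambda_{\Theta_1},\dots,\Lambda_{\Theta_d})|\le\eps/3$ on $\cK$. By \eqref{eq:bar}, we can choose $\Delta$ with $|F(\bar v)-F(v)|\le\eps/3$ on $\cK$.

Divide the $i$th group sum by $2\sqrt{\Phi\Delta/(dn_c)}$. By Lemma \ref{lem:law}, the result is $\Lambda_{\Theta_i}(\bar v)$ plus centred Gaussian noise of variance $dn_c^2/(4\Phi\Delta)$. As $\Phi\to\infty$, the effect of this noise on $P$ tends to zero in mean square, uniformly on $\cK$. \hfill\qed

\paragraph{Proof of Lemma \ref{lem:frame}}
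For $0\le k\le K$ let $T_k=2^{(K-k)/2}$, so that $T_k\ge1$ and $\sum_kT_k^{-1}<7/2$. Put $\omega_{kj}=2\pi j/T_k$. For each $j\in\mathbb Z$ with $|\omega_{kj}|\le2^k$, take
\[
f_{kj}(\tau)=2T_k^{-1}e^{-\tau}\cos(\omega_{kj}\tau).
\]
Level $k$ has at most $1+2^kT_k/\pi\le2^{K+1}/T_k$ functions. Hence $d\le7/\ell$.

\emph{Part (a).} Comparison with an integral gives $\sum_{j\in\mathbb Z}(1+(\omega\pm\omega_{kj})^2)^{-1}\le1+T_k/2$. Therefore
\[
\sum_j|\widehat f_{kj}(\omega)|^2\le4T_k^{-2}(1+T_k/2)\le6/T_k,
\]
and the sum over $k$ is at most $21$. Next, bound $|\sum_ja_{kj}\cos(\omega_{kj}\tau)|$ by $|\sum_ja_{kj}e^{\iota\omega_{kj}\tau}|$, and apply Parseval's identity on each period. This gives
\[
\Big\|\sum_ja_{kj}f_{kj}\Big\|_2^2\le\frac4{T_k(1-e^{-2T_k})}\sum_ja_{kj}^2\le\frac5{T_k}\sum_ja_{kj}^2 .
\]
The triangle and Cauchy--Schwarz inequalities over $k$ give the constant $18$.

\emph{Part (b).} Fix an even smooth function $\chi:\RR\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $\chi_0=\chi$, and $\chi_k(\omega)=\chi(2^{-k}\omega)-\chi(2^{1-k}\omega)$ for $k\ge1$. Define $\hat v$ by
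\begin{equation}
\label{eq:rec}
e^{-\tau}\hat v(\tau)=\sum_{k,j}\chi_k(\omega_{kj})\cos(\omega_{kj}\tau)\,1_{[0,T_k/2]}(\tau)\,x_{kj}.
\end{equation}

We first take $\bm\zeta=0$. Let $V(\tau)=e^{-|\tau|}\tilde v(|\tau|)$ on $\RR$, so that $x_{kj}=\widehat V(\omega_{kj})/T_k$. We have
\begin{equation}
\label{eq:V}
|V(\tau)|\lesssim(1+|\tau|)^{-4},\qquad
|V(\tau-x)-V(\tau)|\lesssim|x|^\beta(1+|x|)^4(1+|\tau|)^{-4}.
\end{equation}
For $|x|\le1$, the second bound follows from the H\"older condition. For $|x|>1$, it follows from the first bound and $1+|\tau|\le(1+|x|)(1+|\tau-x|)$.

Let $V_k$ be the Schwartz function with Fourier transform $\chi_k\widehat V$. For $k\ge1$, it is the convolution of $V$ with a fixed Schwartz kernel of integral zero, rescaled to width $2^{-k}$. Likewise, $V_0$ and $\sum_{k\le K}V_k$ are convolutions of $V$ with a fixed Schwartz kernel of integral one, at widths $1$ and $2^{-K}$. Thus \eqref{eq:V} implies
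\begin{equation}
\label{eq:Vk}
|V_k(\tau)|\lesssim2^{-k\beta}(1+|\tau|)^{-4},\qquad
\Big\|V-\sum_{k\le K}V_k\Big\|_\infty\lesssim2^{-K\beta}.
\end{equation}
By Poisson summation, level $k$ of \eqref{eq:rec} equals $\sum_{l\in\mathbb Z}V_k(\tau+lT_k)$ for $0\le\tau\le T_k/2$. It is zero for larger $\tau$. In both cases, \eqref{eq:Vk} shows that it differs from $V_k(\tau)$ by at most a constant times $2^{-k\beta}T_k^{-4}$. Since $\beta\le1$,
\[
\sum_{k\le K}2^{-k\beta}T_k^{-4}=2^{-K\beta}\sum_{k\le K}2^{-(2-\beta)(K-k)}\le2\ell^\beta .
\]
So $\|\hat v-\tilde v\|_*\lesssim\ell^\beta$ in the absence of noise.

Now let $Z(\tau)$ be the right-hand side of \eqref{eq:rec} with $\bm\zeta$ in place of $\mathbf x$. Its coefficients have modulus at most $1$, so $\operatorname{Var}Z(\tau)\le d\sigma^2$. It vanishes for $\tau>T_0/2$. Cut $[0,T_0/2]$ at the points $T_k/2$ and at the multiples of $4^{-K}$. This gives $O(8^K)$ right-closed intervals, and on each of them $Z$ is smooth with $|Z'|\le2^K\sum|\zeta_{kj}|$. Hence $\sup|Z|$ is at most the maximum of $|Z|$ over the right endpoints plus $2^{-K}\sum|\zeta_{kj}|$. By \eqref{eq:max},
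\[
\big(\E\sup|Z|^2\big)^{1/2}\lesssim\sigma\sqrt{dK}+2^{-K}d\sigma\lesssim\sigma\sqrt{K/\ell}.
\]
Adding the two errors proves (b). \hfill\qed

\paragraph{Proof of Lemma \ref{lem:synth}}
\emph{The passive core.} Write $\kappa\mathbf f(\tau)=C_0e^{A_0\tau}B_0$ with $A_0$ Hurwitz. Take $X$ from the strict bounded real lemma and change coordinates by $X^{1/2}$. Then
\[
A_0+A_0^\top+B_0B_0^\top+C_0^\top C_0=-E^\top E
\]
for some $E\in\RR^{\nu\times\nu}$. Set
\[
N=\begin{pmatrix}-B_0^\top\\C_0\\E\end{pmatrix},\qquad
A=\begin{pmatrix}A_0&0\\0&A_0\end{pmatrix},\qquad
C=\begin{pmatrix}N&0\\0&N\end{pmatrix},\qquad L=-C^\top,\qquad D=I.
\]
Since $A_0+A_0^\top+N^\top N=0$, the conditions \eqref{eq:pr} hold. This QSS is stable and completely passive, with $\nu$ modes and $s$ fields. Its transfer matrix has the form $\operatorname{diag}(U,U)$, where $U(\iota\omega)$ is unitary by Lemma \ref{lem:law}. The impulse response from input $1$ to outputs $2,\dots,d+1$ is $\kappa\mathbf f$.

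\emph{The input cavities.} For $a,b>0$, the matrices
\[
A=-\operatorname{diag}(a,b),\qquad C=-L=\sqrt{a+b}\,I_2,\qquad D=I_2
\]
satisfy \eqref{eq:pr}, because $AJ_1+J_1A^\top=(\operatorname{tr}A)J_1$ for every $2\times2$ matrix $A$. This one-mode system has transfer matrix $\operatorname{diag}\big(\frac{\lambda-b}{\lambda+a},\frac{\lambda-a}{\lambda+b}\big)$ and gain $\max(a/b,b/a)$. It is completely passive if $a=b$.

Place one such cavity before each input of the core. Use $(a,b)=(1/\Delta,g/\Delta)$ on the signal field, and $(a,b)=(g^2/\Delta,g/\Delta)$ on the other fields. The resulting QSS has the stated size and gain, and it is completely passive if $g=1$.

\emph{The signal.} The position impulse response of the first cavity is $-g\theta$, where
\[
\theta(\tau)=-g^{-1}\delta(\tau)+(1+g^{-1})\Delta^{-1}e^{-\tau/\Delta}.
\]
This measure has mass $1$ and total variation at most $3$. It also satisfies $|\widehat\theta|\le1$ and $\int\tau^\beta|\theta|(d\tau)\le2\Delta^\beta$. By \eqref{eq:bar}, the function $\tilde v(\tau)=\int\bar v(\tau+x)\theta(dx)$ therefore has the first two properties in \eqref{eq:synth}. The vector $\mathbf y'=(y_2,\dots,y_{d+1})^\top$ has mean $-2g\kappa\sqrt{\Phi\Delta}\,\langle\mathbf f,\tilde v\rangle$.

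\emph{The noise.} Only position noises reach the detectors. The first field contributes
\[
g^2\kappa^2\|\varphi*\theta*\mathbf a^\top\mathbf f\|_2^2\le g^2\kappa^2\Delta\,\|\mathbf a^\top\mathbf f\|_2^2
\]
to the variance of $\mathbf a^\top\mathbf y'$. Since $U$ is unitary and $|\widehat\varphi(\omega)|^2\le4/(\Delta\omega^2)$, the other fields together contribute at most $|\mathbf a|^2$ times
\[
\frac1{2\pi}\int|\widehat\varphi|^2\,\frac{\omega^2+g^2/\Delta^2}{\omega^2+g^4/\Delta^2}\,d\omega
\le\frac1{g^2}+\frac2{\pi\Delta}\int\frac{d\omega}{\omega^2+g^4/\Delta^2}=\frac3{g^2}.
\]
Dividing $\mathbf y'$ by $-2g\kappa\sqrt{\Phi\Delta}$ gives \eqref{eq:synth}. \hfill\qed

\paragraph{Proof of Theorem \ref{th:main}(i)}
Take $\mathbf f$ from Lemma \ref{lem:frame} and set $\Delta=\ell$. In each class we produce a linear function $\mathbf x=\langle\mathbf f,\tilde v\rangle+\bm\zeta$ of the features, with $\tilde v\in3\cK$, $\|\tilde v-v\|_\infty\le3R\ell^\beta$ and noise covariance at most $\sigma^2I$.

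For gain at most $g$, apply Lemma \ref{lem:synth} with $\kappa=1/5$ and $\nu\le2d$. This uses $O(1/\ell)$ modes and fields. By Lemma \ref{lem:frame}(a), it gives
\[
\sigma^2\lesssim\frac1\Phi\Big(1+\frac1{g^4\ell}\Big).
\]
The choice $g=1$ covers the passive class.

For the concatenated class, use $d$ oscillators with $\gamma_i=1$, the frequencies $\omega_i$ of $\mathbf f$, and $S_i=(2d)^{-1/2}$. Add one direct field with $S_0=2^{-1/2}$. Put $Y_i=y_i/(2S_i\sqrt{\Phi\ell})$. By \eqref{eq:bar}, \eqref{eq:conc} and Lemma \ref{lem:law}, the $Y_i$ are independent, with
\[
Y_0\sim\mathcal N\Big(\bar v(0),\frac1{2\Phi\ell}\Big),\qquad
Y_i\sim\mathcal N\Big(\bar v(0)-\frac{\langle f_i,\bar v\rangle}{\varrho_i},\frac d{2\Phi\ell}\Big)\quad(1\le i\le d).
\]
So $x_i=\varrho_i(Y_0-Y_i)$ has the required form, with $\tilde v=\bar v$ and $\sigma^2=d/(\Phi\ell)\le7/(\Phi\ell^2)$.

In all cases, Lemma \ref{lem:frame}(b) gives
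\[
\big(\E\|\hat v-v\|_*^2\big)^{1/2}\le c_1\ell^\beta+c_1\sigma\sqrt{K/\ell},\qquad c_1=c_1(\beta,R).
\]
Take the least $K\ge1$ with $c_1\ell^\beta\le\eps/2$. For small $\eps$ we have $1/\ell\asymp m$ and $K\asymp\log m$. The second term is then at most $\eps/2$ when $\Phi\ge c'\Psi$ and $c'$ is large enough. Lemma \ref{lem:readout} completes the proof. \hfill\qed

\paragraph{Proof of Theorem \ref{th:main}(ii)}
\emph{Test signals.} Put
\[
\eta=8e^3\eps,\qquad M=\Big\lfloor\tfrac12\big(R/(2\eta)\big)^{1/\beta}\Big\rfloor,\qquad\ell=\frac1{2M}.
\]
For small $\eps$ we have $\eta\le1$, $M\ge4$ and $M\asymp m$. Divide $[1,2]$ into $M$ intervals of length $2\ell$. Let $\rho_i$ be the symmetric tent function of height $\eta$ on the left half of the $i$th interval, and let $\psi_i=\rho_i-\rho_i(\cdot-\ell)$. The $\psi_i$ are orthogonal and have integral zero, and
\[
\|\psi_i\|_1=\eta\ell,\qquad\|\rho_i\|_2^2\le\|\psi_i\|_2^2\le\eta^2\ell.
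\]
Consider any combination of the $\psi_i$ and the $\psi_i(\cdot-1)$ with coefficients in $[-1,1]$. Over a distance $x$ it changes by at most $2\eta\min(1,x/\ell)\le2\eta(x/\ell)^\beta\le Rx^\beta$. It therefore belongs to $\cK$.

\emph{Number of modes.} By \eqref{eq:bar}, the mean of $\mathbf y$ depends on $v$ only through $\bar v(0)$ and $\int_0^\infty e^{A\tau}L\mathbf e_1\bar v(\tau)d\tau$. These are $2n+1$ linear functionals. If $2n+1<M$, then some $v=\sum_ic_i\psi_i$ with $\max_i|c_i|=1$ gives the same law of $\mathbf y$ as the zero history. Since $F_0(v)=4\eps$ and $F_0(0)=0$, every readout has error at least $2\eps$. Hence $n\ge(M-1)/2$.

\emph{Information needed.} Let $i_*$ be uniform on $\{1,\dots,M\}$ and let $\xi_1,\dots,\xi_M$ be uniform signs, all independent. The random history
\[
v=\psi_{i_*}+\sum_i\xi_i\psi_i(\cdot-1)
\]
has $F_0(v)=6\eps+2\eps\xi_{i_*}$. Reveal the signs to the readout, which cannot increase its least error. Subtracting their contribution from $\mathbf y$ leaves
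\[
\mathbf y'\sim\mathcal N(\bm\mu_{i_*},\Sigma),\qquad\bm\mu_i=2\sqrt\Phi\,\langle\mathbf k,\psi_i\rangle,
\]
and the pair $(i_*,\mathbf y')$ is independent of the signs. With $\pi_i=\Pr(i_*=i\mid\mathbf y')$, the least mean-square error is
\[
4\eps^2\Big(1-\E\Big(\sum_i\pi_i\xi_i\Big)^2\Big)
=4\eps^2\Big(1-\E\sum_i\pi_i^2\Big)\ge4\eps^2\big(1-\E\max_i\pi_i\big).
\]
By assumption this error is at most $\eps^2$. So $i_*$ can be guessed from $\mathbf y'$ with probability $\E\max_i\pi_i\ge3/4$. By \eqref{eq:fano} and $M\ge4$,
\begin{equation}
\label{eq:need}
\mathcal I:=\sum_i\bm\mu_i^\top\Sigma^{-1}\bm\mu_i\ge\tfrac12M\log M .
\end{equation}

\emph{Information available at gain $g$.} The first bound in \eqref{eq:sumrule} and the Cauchy--Schwarz inequality give $(\mathbf a^\top\bm\mu_i)^2\le4\Phi\|\psi_i\|_2^2\,\mathbf a^\top\Sigma\mathbf a$. Taking $\mathbf a=\Sigma^{-1}\bm\mu_i$ and summing over $i$ yields $\mathcal I\le4\Phi\eta^2\ell M=2\Phi\eta^2$. The other two bounds in \eqref{eq:sumrule} and Bessel's inequality give
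\[
\mathcal I\le4\Phi g^2\sum_{i,j}\langle k_j,\psi_i\rangle^2\le4\Phi g^4\eta^2\ell=2\Phi g^4\eta^2/M.
\]
With \eqref{eq:need}, we obtain $\Phi\gtrsim\eps^{-2}\max(M,M^2/g^4)\log M$. This proves the claim for gain at most $g$. The case $g=1$ proves it for passive networks.

\emph{Information available in a concatenated network.} For a complex function $k$, define the seminorm $[k]=\big(\sum_i|\int k\psi_i|^2\big)^{1/2}$. Let $\phi(\tau)=2\gamma e^{-(\gamma+\iota\omega)\tau}1_{\tau\ge0}$. We claim that
\begin{equation}
\label{eq:one}
[\varphi*(\delta-\phi)]\le7\eta\ell\qquad\text{for all }\gamma\ge0,\ \omega\in\RR,\ \Delta>0 .
\end{equation}
Write $\phi=\phi_1+\phi_2$, where $\phi_1=\phi1_{[0,1/2]}$.

The measure $\delta-\phi_1$ is supported in $[0,\frac12]$ and has total variation at most $3$. For $x\in[0,\frac12]$, the function $\varphi(\cdot-x)$ is almost everywhere constant on each of the $M$ intervals, unless $x+\Delta$ lies inside one of them. In that case only this interval contributes, and $\Delta\ge\frac12$. Hence $[\varphi(\cdot-x)]\le\sqrt2\,\eta\ell$. By Minkowski's inequality, $[\varphi*(\delta-\phi_1)]\le3\sqrt2\,\eta\ell$.

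For the other part, $\|\phi_2\|_2^2=2\gamma e^{-\gamma}\le1$ and
\[
\|\varphi-\varphi(\cdot+\ell)\|_{L^1(\RR)}=2\min(\ell,\Delta)/\sqrt\Delta\le2\sqrt\ell.
\]
We have $\int k\psi_i=\int(k-k(\cdot+\ell))\rho_i$. Bessel's and Young's inequalities thus give $[\varphi*\phi_2]\le\eta\sqrt\ell\cdot2\sqrt\ell$. Since $3\sqrt2+2<7$, this proves \eqref{eq:one}.

By \eqref{eq:conc} and \eqref{eq:one}, $[k_j]\le7|S_j|\eta\ell$. As $\Sigma=I$,
\[
\mathcal I=4\Phi\sum_j[k_j]^2\le49\,\Phi\eta^2/M^2 .
\]
Now \eqref{eq:need} gives $\Phi\gtrsim\eps^{-2}M^3\log M$. \hfill\qed

\paragraph{Proof of Theorem \ref{th:exact}}
Let $b(x)=(\eps-R|x|^\beta)_+$, which is supported on $[-\ell,\ell]$ with $\ell=1/m$. Integration gives
\begin{equation}
\label{eq:b}
\|b\|_2^2=\frac{4\beta^2}{(\beta+1)(2\beta+1)}\,\frac{\eps^2}m,\qquad
\Phi_*(\eps)=\frac{\log m}{2\|b\|_2^2}.
\end{equation}
Fix $r\in(0,1)$. All asymptotic statements below are for $\eps\to0$ with $r$ fixed.

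\emph{Upper bound.} Let $\Phi=\Phi_*(\eps)$ and $\eps_1=\|b\|_2^2/\|b\|_1\le\eps$. Consider the points $\tau_i=ir\ell$ in $[0,2\log(1/\eps)]$. Their number $M$ satisfies $\log M\sim\log m$.

For $\tau_i\ge\ell$ take $f_i=b(\cdot-\tau_i)/\|b\|_1$. On the support of $b$ we have $R|x|^\beta=\eps-b(x)$. So, for $v\in\cK$,
\[
|\langle f_i,v\rangle-v(\tau_i)|\le\eps-\eps_1,\qquad
\frac{\|f_i\|_2}{2\sqrt\Phi}=\frac{\eps_1}{\sqrt{2\log m}}.
\]
For the at most $1+1/r$ points with $\tau_i<\ell$, take $f_i=(r\ell)^{-1}1_{[\tau_i,\tau_i+r\ell]}$. The same two quantities are then at most $r^\beta\eps$ and $O(\eps/\sqrt{\log m})$, respectively.

By completeness of the Laguerre functions, $e^{\tau/2}f_i$ is an $L^2$ limit of functions $e^{-\tau/2}p(\tau)$ with $p$ a polynomial. Hence $f_i$ is a limit, in both $L^1$ and $L^2$, of the stable impulse responses $e^{-\tau}p(\tau)$. Apply Lemma \ref{lem:synth} to such approximations, choosing first $\Delta$ small and then $g$ large. We obtain Gaussian estimates $x_i$ of $v(\tau_i)$ that are linear in the features. Their biases and standard deviations exceed the values above by at most $\eps^2$, uniformly on $\cK$. Applying \eqref{eq:max} separately to the two groups of points gives
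\[
\Big(\E\max_i|x_i-v(\tau_i)|^2\Big)^{1/2}\le(\eps-\eps_1)+\eps_1+r^\beta\eps+o(\eps).
\]

Let $\hat v=x_i$ on $[\tau_i,\tau_i+r\ell)$, and let $\hat v=0$ beyond the last interval. Interpolation adds at most $r^\beta\eps$ to $\|\hat v-v\|_*$, and truncation adds at most $\eps^2$. By Lemma \ref{lem:readout}, for small $\eps$ the architecture is $(1+3r^\beta)\eps$-universal at flux $\Phi_*(\eps)$. For fixed $a>0$ we have $\Phi_*(a\eps)\sim a^{-2-1/\beta}\Phi_*(\eps)$. Rescaling $\eps$ and letting $r\to0$ proves the last claim of the theorem, and with it the upper bound on $\Phi_{\rm W}$.

\emph{Lower bounds.} Now define $b$, $\ell$ and $m$ with $\eps'=e^{2r}\eps$ in place of $\eps$. Place $M=m^{1+o(1)}$ translates $b_i$ of $b$ inside $[0,r]$, with gaps of length $2^{1/\beta}\ell$ between their supports. For every $\xi\in\{\pm1\}^M$, the function $v_\xi=\sum_i\xi_ib_i$ lies in $\cK$. Indeed, each $b_i$ satisfies the H\"older condition, and $2\eps'=R(2^{1/\beta}\ell)^\beta$.

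Distinct $v_\xi$ are at distance at least $2e^{-r}\eps'=2e^r\eps$. Therefore
\[
F(v_\xi)=e^r\eps\prod_i\xi_i
\]
extends to a $1$-Lipschitz filter. For any device, let $\mathbb P_\pm$ be the law of its output $o$ when $\xi$ is uniform subject to $\prod_i\xi_i=\pm1$. Let $\mathsf T$ be their total variation distance. The worst-case mean-square error is at least
\begin{equation}
\label{eq:two}
\frac12\int(o-e^r\eps)^2d\mathbb P_++\frac12\int(o+e^r\eps)^2d\mathbb P_-\ge e^{2r}\eps^2(1-\mathsf T).
\end{equation}
So error $\eps$ is impossible for small $\eps$ if $\mathsf T\to0$ uniformly over the devices. Put $\alpha^2=\Phi\|b\|_2^2$.

For a qWiener architecture, use the classical representation in Lemma \ref{lem:law}. Project the first component of the driving process $\bm u\,dt+d\bm w$, read backwards from time $t$, on the orthonormal functions $b_i/\|b\|_2$. The projections are independent with laws $\mathcal N(2\alpha\xi_i,1)$. The rest of the driving process is independent of them, and its law does not depend on $\xi$. The two mixture laws of the projections differ by the signed measure
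\[
2\Big(\frac{\mathcal N(2\alpha,1)-\mathcal N(-2\alpha,1)}2\Big)^{\otimes M}.
\]
Hence $\mathsf T\le(1-2Q(2\alpha))^M$, where $Q$ is the standard Gaussian tail function. If $\Phi\le(1-r)\Phi_*(\eps')$, then $2\alpha^2\le(1-r)\log m$ by \eqref{eq:b}. It follows that $MQ(2\alpha)\ge m^{r+o(1)}$, so $\mathsf T\to0$.

For a general device, the input is the product of the coherent states $|\xi_i\alpha\rangle$ in the same $M$ temporal modes, with vacuum in all other modes. The two mixed states of these $M$ modes differ by
\[
2\Big(\frac{|\alpha\rangle\langle\alpha|-|{-\alpha}\rangle\langle-\alpha|}2\Big)^{\otimes M}.
\]
Since $|\langle\alpha|{-\alpha}\rangle|^2=e^{-4\alpha^2}$, each factor has trace norm $(1-e^{-4\alpha^2})^{1/2}$. Measurement cannot increase trace distance, so $\mathsf T\le(1-e^{-4\alpha^2})^{M/2}$. If $\Phi\le\frac12(1-r)\Phi_*(\eps')$, then $Me^{-4\alpha^2}\ge m^{r+o(1)}$, and again $\mathsf T\to0$.

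By \eqref{eq:two}, letting $r\to0$ gives both lower bounds. Finally, $\Phi_{\rm Q}\le\Phi_{\rm W}$ because every architecture performs a measurement on the input beam. \hfill\qed

\paragraph{Proof of Theorem \ref{th:min}}
\emph{A controllable cascade.} Let $n=\lceil\nu/2\rceil$. Let $p$ be the monic denominator of $H$, multiplied by $\lambda+1$ if $\nu$ is odd. Factor it as $p=p_1\cdots p_n$, where $p_k(\lambda)=\lambda^2+\kappa_k\lambda+c_k$ and $\kappa_k,c_k>0$. For $x_k>0$, consider the one-mode, one-field system
\[
A_k=\begin{pmatrix}0&1/x_k\\-c_kx_k&-\kappa_k\end{pmatrix},\qquad
C_k=-L_k=\sqrt{\kappa_k}\,I_2,\qquad D_k=I_2 .
\]
It satisfies \eqref{eq:pr} because $\operatorname{tr}A_k=-\kappa_k$, and $A_k$ has characteristic polynomial $p_k$. Its transfer matrix is $P_k/p_k$, where
\[
P_k(\lambda)=(\lambda^2+c_k-\kappa_k^2)I_2-\kappa_kA_k .
\]
A nonzero vector annihilated by some $P_k(\mu)$ is an eigenvector of $A_k$. It is therefore proportional to $(1,x_k\lambda_k)^\top$, where $\lambda_k\ne0$ is a root of $p_k$. A given vector has this form for only finitely many $x_k$. We can thus choose $x_1,\dots,x_n$ in turn so that $P_n(\mu)\cdots P_1(\mu)\mathbf e_1\ne0$ at every root $\mu$ of $p$.

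Connect the $n$ systems in series. The result is a stable one-field QSS $(A,L,C,I_2)$, and $A$ has characteristic polynomial $p$. The first column of its transfer matrix has least common denominator $p$, of degree $2n$. So the pair $(A,L\mathbf e_1)$ is controllable, since otherwise this column would have a common denominator of lower degree.

By controllability, the $2n$ entries of $p(\lambda)(\lambda I-A)^{-1}L\mathbf e_1$ are linearly independent. They form a basis of the real polynomials of degree less than $2n$. Hence there is a real row vector $\Gamma$ with
\[
H(\lambda)=\Gamma(\lambda I-A)^{-1}L\mathbf e_1.
\]

\emph{The second field.} Add a field whose rows in $C$ are $\Gamma$ for the position and $0$ for the momentum, and take $D=I_4$. By the second condition in \eqref{eq:pr}, its columns in $L$ are $0$ and $J_n\Gamma^\top$. These columns contribute zero to $LJ_2L^\top$, so \eqref{eq:pr} holds with the same $A$. The required transfer function of the new QSS is $H$.

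\emph{Optimality.} An entry of the transfer matrix of an $n$-mode QSS has degree at most $2n$. This gives the bound on the number of modes.

Now take a stable QSS with one field. Every $2\times2$ matrix satisfies $GJ_1G^\top=(\det G)J_1$. Comparison with \eqref{eq:sympl} gives $G(\lambda)=\det G(\lambda)\,G(-\lambda)$. Moreover, $\det G$ has no pole with positive real part. So if a nonzero entry of $G$ vanishes at $-\mu$ with $\Re\mu>0$, it vanishes at $\mu$ to at least the same order. The real parts of its finite zeros therefore have a nonnegative sum. The zeros of $a+(\lambda+2)/(\lambda+1)^3$ sum to $-3$ if $a\ne0$, and to $-2$ if $a=0$. Hence this function is not an entry of $G$ for any constant $a$. \hfill\qed

\end{document}
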